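# Post-detection inference for the size of a change at fixed-sample precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a sequential detector raises an alarm, we want a confidence set for the post-change parameter. The changepoint is unknown, and the detector has chosen the number of post-change observations. Existing methods either rely on approximations for CUSUM or pay the iterated-logarithm price of confidence sequences. We show that black-box access to the detector recovers, to first order, the precision available with a known changepoint and a fixed sample size. The main tool applies to every model and every prior: it turns credible intervals into a finite-sample confidence set by adding a set of explicitly bounded prior mass. Our post-detection sets are valid for every detector. For a Gaussian mean shift they need no separation between the pre- and post-change classes, and for CUSUM and Shiryaev–Roberts they attain the exact oracle constant. They may be disconnected, and this is unavoidable: after a Shiryaev–Roberts alarm, valid *intervals* fail to shrink at all. We also show that one post-change nuisance parameter can force the full iterated-logarithm price.

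## 1 Introduction

Observations arrive one at a time, and their distribution changes at an unknown time $T$:
$$X_1,\dots,X_{T-1}\sim F_0,\qquad X_T,X_{T+1},\dots\sim F_{\theta_1},\qquad \theta_1\in\Theta_1 .$$
The post-change observations are i.i.d. and independent of the past. A detection algorithm $\mathcal A$ raises an alarm at a stopping time $\tau$. Its user then wants to know when the change happened and how large it was. Saha and Ramdas [18] set up a framework for both questions, in which $\mathcal A$ is arbitrary but can be run on simulated data.

This paper concerns the second question. We call a set $\mathcal D$, computed from $X_1,\dots,X_\tau$, *valid at level $\alpha$* if
$$\mathbb P(\theta_1\in\mathcal D\mid\tau\ge T)\ge1-\alpha\quad\text{for all }T\text{ and all }\theta_1\in\Theta_1. \tag{1}$$
Its size is its Lebesgue measure $|\mathcal D|$. The expected size is the integrated probability of covering a false value [16].

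There is a natural benchmark. Suppose $F_\theta=N(\theta,1)$, and let $d=\tau-T+1$. If $T$ were known and $d$ fixed, we would report an interval of length $2z_{\alpha/2}/\sqrt d$. This seems out of reach for an arbitrary detector, which can wait until the sample mean is many standard errors away from any value it likes.

However, a detector cannot do this to many parameter values at once. Posterior probabilities do not depend on the stopping rule, so at each scale only a small fraction of the values can be affected. Simulating the detector identifies those values, and we add them to the confidence set. When the delay is long compared with the uncertainty about $T$, this gives
$$\sqrt d\,|\mathcal D|\le K(\alpha)+o_P(1),\qquad\text{where } K(\alpha)-2z_{\alpha/2}\to0\text{ as }\alpha\to0 .$$
If the delay concentrates, $K(\alpha)$ improves to $2z_{\alpha/2}$ at every fixed $\alpha$. No detector admits a smaller constant.

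### 1.1 Related work

**Inference on $\theta_1$ after detection.** Wu [23] gives approximate intervals after a CUSUM alarm. Saha and Ramdas [18, Section 5] obtain (1) for any detector by taking a union of confidence sequences over plausible changepoints. In their comparison, Wu's intervals undercover, while their own sets are about three times as long. Their distribution-free sequel [19] concerns $T$. We keep their union over changepoints and replace the confidence sequences. Table 1 summarizes the comparison.

*Table 1. Confidence sets for a Gaussian post-change mean.*

| Method | Detector | Coverage | $\sqrt d\times$ size for large $d$ |
|---|---|---|---|
| Wu [23] | CUSUM | asymptotic | about $2z_{\alpha/2}$ |
| Saha and Ramdas [18] | any | finite-sample | at least of order $\sqrt{\log\log d}$ |
| Corollary 3 | any | finite-sample | $K(\alpha)$, under (10) |
| Theorem 6 | any | finite-sample | $2z_{\alpha/2}$, if the delay also concentrates |

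**The price of optional stopping.** Confidence sequences [6, 11] are valid at all stopping times, and their iterated-logarithm width is necessary [7, 8]. Lower bounds for intervals under adaptive sampling appear in [13, 21]. These results do not cover disconnected sets built for one known rule.

**Inference after a known stopping rule.** Exact and resampling-based test inversion is classical [3, 5, 20], but comes without a size bound that is uniform over stopping rules. The closest idea to ours is Woodroofe's [22]. He uses the invariance of the posterior to approximate coverage *averaged* over smooth priors. Müller and Norets [14] choose a prior, specific to the problem, whose credible sets have frequentist coverage. We keep any given prior, obtain coverage at every parameter value, and bound the enlargement for every dataset.

### 1.2 Contributions and paper outline

- We convert credible sets into confidence sets in arbitrary models (Theorems 2 and 3). For a real parameter, membership is decided by finitely many simulations (Proposition 3).
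- We construct post-detection sets that satisfy (1) and an oracle inequality (Theorem 4). For a Gaussian mean shift we bound their size nonasymptotically for every detector and obtain the sharp constants (Theorems 5 and 6).
- We show that such guarantees fail if the set must be an interval, if it may not depend on the detector, or if there is a post-change nuisance parameter (Proposition 2 and Theorem 1).

Section 2 gives the lower bounds, Section 3 the general conversion, and Section 4 the post-detection sets. Section 5 concludes. All proofs are in Appendix A.

## 2 Some fundamental limits

**Notation.** We write $\mathbb P^*=\mathbb P(\cdot\mid\tau\ge T)$ and assume $\mathbb P(\tau\ge T)>0$. The *Gaussian model* has independent observations with $F_0=N(0,1)$ and $F_\theta=N(\theta,1)$. Its laws are $\mathbb P_{T,\theta}$ and, under no change, $\mathbb P_\infty$. Put $p_t=\mathbb P_\infty(\tau\ge t)$. The standard normal distribution function is $\Phi$, and $z_a$ is its upper $a$-quantile. Random sets are jointly measurable in the data and the parameter. When $\tau=\infty$, every confidence set is the whole space.

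First, the fixed-sample benchmark cannot be beaten, whatever the detector.

**Proposition 1.** *In the Gaussian model, take any sequence of detectors, changepoints and sets $\mathcal D$ valid at level $\alpha+o(1)$. Suppose that, for every $\theta$ in some interval of positive length, $d\to\infty$ in $\mathbb P^*_{T,\theta}$-probability and $\mathbb P^*_{T,\theta}(\tau<\infty,\ \sqrt d\,|\mathcal D|\le\kappa)\to1$. Then $\kappa\ge2z_{\alpha/2}$.*

Second, intervals can be far from the benchmark, even for a classical detector. The Shiryaev–Roberts (SR) rule tuned to $\mu>0$ is
$$R_0=0,\qquad R_n=(1+R_{n-1})e^{\mu X_n-\mu^2/2},\qquad\tau=\min\{n:R_n\ge A\}.$$

**Proposition 2.** *Consider the Gaussian model with $\Theta_1=(0,\infty)$ and the SR rule with any $A\ge1$. For every interval $\mathcal D$ valid at level $\alpha$, there is a $T$ with $p_T\ge1/2$ and*
$$\mathbb P^*_{T,\mu}(|\mathcal D|\ge\mu/2)\ge1-\alpha-C_\mu\sqrt\alpha,$$
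*where $C_\mu$ depends only on $\mu$.*

So for small $\alpha$ the length stays bounded away from zero as $A\to\infty$, although $d\to\infty$. A true alarm closely resembles a false one, and values near $0$ cannot be excluded.

Third, the iterated logarithm can reappear in three ways, even when $T$ is known. Let $\lambda_n=2\sqrt{2(\log\log n)/n}$, the asymptotic width of the tightest Gaussian confidence sequences.

**Theorem 1.** *Let $T=1$ be known, and fix $\eta>0$.*

*(a) (Unknown rule.) Let $X_i\sim N(\theta,1)$. Suppose the sets $D_n=D_n(X_1,\dots,X_n)$ satisfy $\mathbb P_\theta(\theta\in D_\tau)\ge1-\alpha$ for all $\theta$ and all bounded stopping times. Then $\mathbb P_\theta(\sqrt n\,|D_n|\to\infty)\ge1-\alpha$ for almost every $\theta$.*

*(b) (Intervals.) Let $X_i\sim N(\theta,1)$. There is a bounded stopping time $\tau\ge1/\eta$ such that every $1-\alpha$ confidence interval $D$ based on $X_1,\dots,X_\tau$ satisfies, for some $\theta$,*
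$$\mathbb P_\theta\big(|D|\ge(1-\eta)\lambda_\tau\big)\ge1-2\alpha-\eta .$$

*(c) (Nuisance parameter.) Let $X_i\sim N(\theta,\mathrm{Id}_2)$ with $\theta\in\mathbb R^2$. There is a bounded stopping time $\tau\ge1/\eta$ such that every $1-\alpha$ confidence set $D\subseteq\mathbb R$ for the first coordinate, based on $X_1,\dots,X_\tau$, satisfies, for some $\theta$,*
$$\mathbb E_\theta\min\{1,|D|/\lambda_\tau\}\ge1-\alpha-\eta .$$

In (b) and (c), the set may be designed with full knowledge of the rule. Parts (a) and (b) are close in spirit to known results, and the Cantor-type prior in (b) is related to that of [7]. Part (c) shows that, for a functional of a richer post-change class, the confidence sequences used in [18] cannot be improved in rate for all detectors.

## 3 A general framework for turning credible sets into confidence sets

In this section the model is arbitrary. The data $X\in\Omega$ have law $Q_\theta$, $\theta\in\Theta$. We allow $Q_\theta(\Omega)\le1$; the missing mass corresponds to never stopping.

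Let $\Pi$ be a $\sigma$-finite prior with a proper posterior. That is, there are a $\sigma$-finite measure $\nu$ and a probability kernel $\Pi(\cdot\mid x)$ with
$$\Pi(d\theta)\,Q_\theta(dx)=\nu(dx)\,\Pi(d\theta\mid x). \tag{2}$$
Take nested credible sets $I_1(x)\subseteq I_2(x)\subseteq\cdots$ such that
$$\Pi(I_j(x)\mid x)\ge1-\delta_j,\qquad \delta_j<1,\qquad\delta_j\to0.$$
Write $h_j(x)=\Pi(I_j(x))$ for their prior masses and $S_j(x)=I_{j+1}(x)\setminus I_j(x)$ for the shells. Fix $\alpha_j>0$ with $\sum_j\alpha_j\le\alpha$.

By (2), the set $\mathcal N=\{\theta:Q_\theta(\theta\notin\bigcup_jI_j(X))>0\}$ has prior mass zero. It is empty in Corollaries 1 and 2.

### 3.1 A real parameter

Suppose $\Theta\subseteq\mathbb R$ and the $I_j(x)$ are intervals. Define
$$\pi_j(\theta,h)=Q_\theta\big(\theta\in S_j(X),\ h_{j+1}(X)\le h\big)$$
and
$$D(x)=\mathcal N\cup I_1(x)\cup\bigcup_{j\ge1}\big\{\theta\in S_j(x):\pi_j(\theta,h_{j+1}(x))>\alpha_j\big\}. \tag{3}$$
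Thus a value outside $I_1$ is restored if data generated from it often discredit it to the same degree while appearing at least as precise.

**Theorem 2.** *For every model and prior as above, $Q_\theta(\theta\notin D(X))\le\alpha$ for every $\theta$. Moreover, for every $x$,*
$$\Pi\big(D(x)\setminus I_1(x)\big)\le\sum_{j\ge1}\frac{3\delta_j}{\alpha_j(1-\delta_j)}\,h_{j+1}(x), \tag{4}$$
*and the $j$th term bounds $\Pi(D(x)\cap S_j(x))$.*

The right side of (4) depends only on the observed posterior. The sampling scheme determines *which* values are added, but does not enter the bound on their mass. The bound is small when the posterior has light tails.

**Corollary 1.** *Let $\Pi$ be Lebesgue measure on an interval, and suppose every posterior has a log-concave density. For $\varepsilon\in(0,1]$, let $I(x)$ be the equal-tailed credible interval of level $1-\alpha\varepsilon/16$. Then there is a $1-\alpha$ confidence set $D$ with*
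$$I(x)\subseteq D(x)\quad\text{and}\quad|D(x)|\le(1+\varepsilon)|I(x)|\qquad\text{for every }x.$$

Take $\varepsilon=1/\log(e/\alpha)$. For $N(\theta,1)$ data stopped by any rule after $n$ observations, we get the deterministic bound
$$\sqrt n\,|D|\le K(\alpha):=2(1+\varepsilon)z_{\alpha\varepsilon/32}. \tag{5}$$
Since $z_{a/c}\le z_a+(\log c)/z_a$ for $a<1/2$ and $c\ge1$, we have $K(\alpha)-2z_{\alpha/2}\to0$ as $\alpha\to0$. At $\alpha=0.05$, this worst-case constant is still about twice the benchmark. Section 4.3 closes that gap for standard detectors.

The probabilities $\pi_j$ need not be computed.

**Algorithm 1** (deciding whether to keep $\theta$).

1. Keep $\theta$ if $\theta\in\mathcal N\cup I_1(x)$. Otherwise find $j$ with $\theta\in S_j(x)$, and reject $\theta$ if there is none.
2. Simulate $B_j=\lceil1/\alpha_j\rceil-1$ independent datasets from $Q_\theta$.
3. Keep $\theta$ if and only if some simulated $x'$ has $\theta\in S_j(x')$ and $h_{j+1}(x')\le h_{j+1}(x)$.

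For Gaussian data, the last inequality says that the simulated run lasted at least as long as the observed one. Simulations for different $\theta$ may share random numbers.

**Proposition 3.** *If the $Q_\theta$ are probability measures, Algorithm 1 has coverage at least $1-\alpha$. For every $x$, the bound (4) holds in expectation over the simulations.*

### 3.2 An extension to general parameter spaces

Beyond the line, we need a geometric condition on the credible sets. A family $\mathcal B$ has *halo function* $\psi$ if the following holds for every measurable $E$ and every $\varepsilon\in(0,1)$: all $H\in\mathcal B$ with $\Pi(H\cap E)>\varepsilon\Pi(H)$ lie in one measurable set of mass at most $\psi(\varepsilon)\Pi(E)$.

This notion comes from the theory of differentiation of integrals. For axis-parallel boxes in $\mathbb R^k$ with Lebesgue measure, the strong maximal theorem [10, 12] gives
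$$\psi(\varepsilon)=C_k\,\varepsilon^{-1}\log^{k-1}(e/\varepsilon). \tag{6}$$

**Theorem 3.** *Let $\Theta$ be any measurable space and let $\Pi$ be finite. Suppose $I_j(x)\in\mathcal B$ for $j\ge2$, and let $\varepsilon_j\in(0,1)$ satisfy $\delta_j\psi(\varepsilon_j)<\alpha_j(1-\delta_j)$. Then there is a set $D\supseteq I_1$ with $Q_\theta(\theta\notin D(X))\le\alpha$ for every $\theta$ and*
$$\Pi\big(D(x)\setminus I_1(x)\big)\le\sum_{j\ge1}\varepsilon_j\,h_{j+1}(x)\qquad\text{for every }x.$$

The proof adapts the John–Nirenberg style of iteration used for Carleson measures in harmonic analysis [4].

**Corollary 2.** *Let $\Pi$ be Lebesgue measure on a bounded box in $\mathbb R^k$, and suppose every posterior has a log-concave density. There is a $c_k>0$, depending only on $k$, with the following property. For $\varepsilon\in(0,1]$, let $I(x)$ be the product of the equal-tailed marginal credible intervals of level $1-c_k\alpha\varepsilon/\log^{k-1}(e/\varepsilon)$. Then some $1-\alpha$ confidence set $D\supseteq I$ satisfies $|D(x)|\le(1+\varepsilon)|I(x)|$ for every $x$.*

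## 4 Confidence sets for the post-change parameter

### 4.1 An arbitrary detector and pre-change law

Let $F_\theta$ have density $f_\theta$. For $s\le\tau$, freeze $X_1,\dots,X_{s-1}$. Let $Q_\theta$ be the law of the data obtained by continuing the stream with i.i.d. draws from $F_\theta$ until $\mathcal A$ stops. The posterior in this *continuation experiment* is proportional to
$$\Pi(d\theta)\prod_{i=s}^\tau f_\theta(X_i),$$
exactly as for a fixed sample. Let $D_s$ be the confidence set of Theorem 2 or 3 for this experiment, and put $D_s=\Theta_1$ for $s>\tau$.

Next, let $\mathcal J\subseteq\{1,\dots,\tau\}\times\Theta_1$ be any preliminary set with $\mathbb P^*((T,\theta_1)\in\mathcal J)\ge1-\beta$. One choice is $\mathcal C\times\Theta_1$, where $\mathcal C$ is a changepoint confidence set from [18] or [19].

Finally, fix a block length $b$ and draw $V$ uniformly from $\{0,\dots,b-1\}$, independently of everything else. Let $s(t)$ be the least integer $s\ge t$ with $s\equiv V\pmod b$. We report
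$$\mathcal D=\{\theta:\ (t,\theta)\in\mathcal J\text{ and }\theta\in D_{s(t)}\text{ for some }t\}. \tag{7}$$
The rounding makes nearby candidate changepoints share one set $D_s$.

**Theorem 4.** *For every detector, $\mathbb P^*(\theta_1\in\mathcal D)\ge1-\alpha-\beta$.*

*Suppose also that $\mathcal J=\mathcal C\times\Theta_1$ and $w=\max_{t\in\mathcal C}|t-T|$. Then, given the data and $\mathcal C$, we have $\mathcal D\subseteq D_{s(T)}$ with probability at least $1-2w/b$.*

The set $D_{s(T)}$ is that of an oracle who knows $T$ and discards fewer than $b$ observations. Section 3 bounds its size by that of fixed-sample credible sets. The pre-change law, which may be dependent or nonparametric, enters only through $\mathcal J$. In contrast to [18], the level of $D_s$ needs no correction for the probability of surviving until $T$.

### 4.2 The Gaussian model without separation

Let $\Theta_1=\mathbb R$, and take $D_s$ as in (5). Let $r_t$ be any nonincreasing lower bound on $p_t$, and put $u(n,r)=2\log\{4n^3/(\beta r)\}$. Let $\mathcal J$ consist of the pairs $(t,\theta)$ with $t\le\tau$ such that
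$$\Big|\sum_{i=a}^{a'}(X_i-\theta)\Big|\le\sqrt{(a'-a+1)\,u(a'-t+1,1)}\quad\text{for all }t\le a\le a'\le\tau, \tag{8}$$
$$\Big|\sum_{i=a}^{t-1}X_i\Big|\le\sqrt{(t-a)\,u(t-a,r_t)}\quad\text{for all }1\le a<t. \tag{9}$$
These are multiscale tests in the style of [9]. The survival correction in (9) is that of [18].

**Theorem 5.** *For every detector, the set (7) is valid at level $\alpha+\beta$. For $\theta_1\ne0$, define*
$$w=\frac{64}{\theta_1^2}\Big\{\log\frac{32}{\beta r_\tau}+3\log_+\frac{192}{\theta_1^2}\Big\},\qquad\rho=8(\beta r_\tau)^{-1/6}e^{-\theta_1^2d/384}.$$
*The event $\{(T,\theta_1)\in\mathcal J\}$ has $\mathbb P^*$-probability at least $1-\beta$. Given any data in this event with $\tau<\infty$, with probability at least $1-2w/b$ over $V$,*
$$\mathcal D\subseteq D_{s(T)}\cup[-\rho,\rho],\qquad\text{and hence}\qquad|\mathcal D|\le\frac{K(\alpha)}{\sqrt{(d-b+1)_+}}+2\rho .$$

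So the values near zero that defeat every interval in Proposition 2 cost only an exponentially small amount of measure.

Now fix $\theta_1\ne0$ and take a sequence of detectors and changepoints with $\mathbb P^*(\tau<\infty)\to1$. Suppose that, under $\mathbb P^*$,
$$\beta\to0,\qquad\log\frac1{\beta r_\tau}=o_P(b),\qquad b=o_P(d). \tag{10}$$
Then $w/b$ and $\sqrt d\,\rho$ tend to zero in probability, which gives the following.

**Corollary 3.** *Under (10), $\sqrt d\,|\mathcal D|\le K(\alpha)+o_P(1)$.*

Building $D_s$ at level $\alpha-\beta$ gives (1) with the same limit.

*Remark 1.* Suppose $d\to\infty$ and $1/r_\tau$ is tight. Then (10) holds with $\beta=1/b$ and $b$ growing slowly enough. Tightness holds in the two settings considered in [18].

- If the false alarm probability is at most a fixed $\zeta<1$, take $r_t=1-\zeta$.
- Suppose $\liminf p_T>0$ and the detector is *sensitive*, meaning that a change makes $\tau$ stochastically smaller. Take $r_t=p_t$. Then $\mathbb P^*(\tau<\infty,\ p_\tau\le a)\le a/p_T$.

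### 4.3 The exact constant at a fixed level

We now intersect our set with the classical likelihood-ratio-ordered set [3, 5]. Let $n=\tau-s+1$ and $Z(\theta)=n^{-1/2}\sum_{i=s}^\tau(X_i-\theta)$. Let $Z'(\theta)$ be the same statistic for a fresh continuation. Build $D_s$ at a level $\gamma$, and define
$$D_s^{\rm cal}=D_s\cap\big\{\theta:Q_\theta\big(|Z'(\theta)|\ge|Z(\theta)|\big)>\alpha\big\}.$$
Let $\mathcal D^{\rm cal}$ be (7) with $D_s^{\rm cal}$ in place of $D_s$.

**Theorem 6.** *For every detector, $\mathcal D^{\rm cal}$ is valid at level $\alpha+\beta+\gamma$ and satisfies the size bound of Theorem 5 with $K(\gamma)$.*

*Suppose also that (10) holds and $d/m\to1$ in probability for some deterministic sequence $m$. Then, for every fixed $\gamma$,*
$$\sqrt d\,|\mathcal D^{\rm cal}|\le2z_{\alpha/2}+o_P(1).$$

The procedure does not need to know $m$. By a diagonal argument, the conclusion persists if $\gamma\to0$ slowly enough. The bound then matches Proposition 1.

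*Remark 2.* Consider CUSUM or SR tuned to $\mu$, with $A\to\infty$, $\liminf p_T>0$ and $\theta_1>\mu/2$. Both rules are monotone in the data, hence sensitive. After the change, the logarithm of either statistic is $\sum_{i=T}^n(\mu X_i-\mu^2/2)+O_P(1)$, uniformly in $n$. So Theorem 6 applies with
$$m=\frac{\log A}{\mu\theta_1-\mu^2/2},\qquad b=\big\lceil\sqrt{\log A}\,\big\rceil,\qquad\beta=1/b.$$
In the setting of Proposition 2, our sets therefore have measure of order $(\log A)^{-1/2}$, while valid intervals have length of order one.

## 5 Conclusion

A detector that can be simulated need not be treated as unknown. Using it directly gives finite-sample confidence sets for the post-change parameter with, to first order, the size of the fixed-sample oracle's interval. The lower bounds mark the limits of this conclusion. In general the set must depend on the detector, be allowed to be disconnected, and concern the whole post-change parameter.

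We have not determined the best worst-case constant at fixed $\alpha$, which lies between $2z_{\alpha/2}$ and $K(\alpha)$. We have also not studied numerical performance. Algorithm 1 simulates separately for each candidate value, so faster ways of tracing out the whole set would be useful.

## A Omitted proofs

We use the bound $\mathbb P(|Z|>x)\le e^{-x^2/2}$ for a standard normal vector $Z$ in dimension one or two.

### Proof of Proposition 1

Let $J$ be a bounded interval as in the statement, and let $J^\eta$ be its $\eta$-neighborhood. Let $\bar X$ be the mean of $X_T,\dots,X_\tau$.

On $\{\tau<\infty\}$, the density of the data under $\mathbb P^*_{T,\theta}$ relative to $\mathbb P^*_{T,0}$ is $\exp(d\theta\bar X-d\theta^2/2)$. Absorbing a factor free of $\theta$ into the dominating measure $\nu$, we may take the likelihood to be the $N(\bar X,1/d)$ density evaluated at $\theta$.

Fix $n$ and $\eta$, and let
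$$E=\{n\le d<\infty,\ \bar X\in J^\eta,\ \sqrt d\,|\mathcal D|\le\kappa\}.$$
By the hypotheses and the strong law, $\mathbb P^*_{T,\theta}(E)\to1$ for each $\theta\in J$. A set of measure at most $\kappa/\sqrt d$ has $N(\bar X,1/d)$-mass at most $2\Phi(\kappa/2)-1$. Hence
$$(1-\alpha)|J|-o(1)\le\int_J\mathbb P^*_{T,\theta}(\theta\in\mathcal D,\,E)\,d\theta\le\{2\Phi(\kappa/2)-1\}\,\nu(E).$$
On the other hand,
$$|J|+4\eta\ge\int_{J^{2\eta}}\mathbb P^*_{T,\theta}(E)\,d\theta\ge\{2\Phi(\eta\sqrt n)-1\}\,\nu(E).$$
Combine the two bounds, then let $n\to\infty$ and $\eta\to0$. This gives $1-\alpha\le2\Phi(\kappa/2)-1$. ∎

### Proof of Proposition 2

Put $Y_i=\mu X_i-\mu^2/2$. The rule stops no later than the first $i$ with $Y_i\ge\log A$. So $\tau<\infty$ almost surely under every law considered.

Let $E=\{\mathcal D\cap(0,\mu/2]=\emptyset\}$. For $0<\theta\le\mu/2$, validity at $T=1$ gives
$$\alpha\ge\mathbb P_{1,\theta}(E)=\mathbb E_\infty\big[1_E\,e^{\theta\sum_{i\le\tau}X_i-\tau\theta^2/2}\big].$$
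Letting $\theta\to0$, Fatou's lemma yields $\mathbb P_\infty(E)\le\alpha$.

Since $R_n=\sum_{T\le n}\prod_{i=T}^ne^{Y_i}$, a standard change of measure (compare [15]) gives
$$\sum_Tp_T\,\mathbb P^*_{T,\mu}(E)=\mathbb E_\infty[R_\tau1_E],\qquad\sum_Tp_T=\mathbb E_\infty R_\tau\ge A. \tag{11}$$

Next we bound the overshoot. On $\{\tau\ge n\}$, put $y=\log\{A/(1+R_{n-1})\}$, so that $y\ge-\log2$. Then $\tau=n$ exactly when $Y_n\ge y$, and $R_n=Ae^{Y_n-y}$. The normal law has increasing hazard rate, so the law of $Y_n-y$ given $Y_n\ge y$ is stochastically decreasing in $y$. Therefore $\mathbb E_\infty R_\tau^2\le c^2A^2$, where
$$c^2=4\,\mathbb E_\infty[e^{2Y_1}\mid Y_1\ge-\log2].$$
By Cauchy–Schwarz, the first sum in (11) is at most $cA\sqrt\alpha$.

Resetting $R$ to zero can only delay the alarm, so $p_{t+i}\le p_t\,p_{i+1}$ for $i\ge0$. Summing over $i$ gives $\sum_{T\ge t}p_T\le p_t\sum_Tp_T$. Apply this at the first $t$ with $p_t<1/2$. The finitely many $T$ with $p_T\ge1/2$ then have total weight $\sum p_T\ge A/2$, so one of them has $\mathbb P^*_{T,\mu}(E)\le2c\sqrt\alpha$.

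Outside $E$, an interval containing $\mu$ has length at least $\mu/2$. The claim follows with $C_\mu=2c$. ∎

### Proof of Theorem 1

**Part (a).** For each $\theta$, stop at the first $n$ with $\theta\notin D_n$, truncated at a level tending to infinity. This shows that $E=\{\theta\in\bigcap_nD_n\}$ has $\mathbb P_\theta$-probability at least $1-\alpha$.

Give $\theta$ the prior $N(0,1)$. Since $\theta=\lim\bar X_n$ almost surely, Lévy's zero–one law gives $\mathbb P(E\mid X_1,\dots,X_n)\to1_E$. The posterior is normal with variance $1/(n+1)$, so
$$\mathbb P(E\mid X_1,\dots,X_n)\le2\Phi\big(\sqrt{n+1}\,|D_n|/2\big)-1.$$
Hence $\sqrt n\,|D_n|\to\infty$ almost surely on $E$. Fubini's theorem completes the proof.

**The construction for (b) and (c).** Let $L$ be a large integer, and set
$$M=L^3,\qquad n_j=L^2M^{2j},\qquad N=\lceil L^5e^{L^2/2}\rceil.$$
All $o(1)$ terms refer to $L\to\infty$ and are uniform.

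In (b), let $\mathcal U=\{-1,1\}$. In (c), let $\mathcal U$ consist of the unit vectors $(x,\sqrt{1-x^2})$ with $x=(2i+1-M)/M$, $0\le i<M$. The prior is the law of
$$\theta=\sum_{i\ge0}M^{-i}U_i,\qquad U_i\text{ i.i.d. uniform on }\mathcal U.$$
A *cell* of level $j$ fixes $U_0,\dots,U_{j-1}$. Its *center* is $c=\sum_{i<j}M^{-i}U_i$. Within the cell,
$$\big|\sqrt{n_j}\,(\theta-c)-LU_j\big|\le L/(M-1)\le2L^{-2}. \tag{12}$$

Call level $j\in\{1,\dots,N\}$ a *hit* if $\sqrt{n_j}\,|\bar X_{n_j}-c|\le L^{-2}$ for some center $c$ of level $j$. Let $\tau=n_j$ at the first hit, and $\tau=n_N$ if there is none. Then $\tau\ge L^2$. Also $\log\log n_N=L^2/2+O(\log L)$, so
$$\lambda_\tau\le(1+o(1))\,2L/\sqrt\tau. \tag{13}$$

**A hit occurs with probability $1-o(1)$.** Fix $\theta$ in the support of the prior, and let $Z_j=\sqrt{n_j}(\bar X_{n_j}-\theta)$. Given the first $n_{j-1}$ observations, $Z_j$ is normal with mean $Z_{j-1}/M$ and covariance $(1-M^{-2})\mathrm{Id}$.

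A hit occurs if $Z_j$ lies in the ball of radius $L^{-2}$ around $\sqrt{n_j}(c-\theta)$, where $c$ is the center of the cell of $\theta$. If $|Z_{j-1}|\le L^2$, then by (12) this ball lies within distance $L+4/L$ of the conditional mean. Its conditional probability is then at least $c_0L^{-4}e^{-L^2/2}$, for an absolute constant $c_0>0$. Thus
$$\mathbb P_\theta(\text{no hit})\le\big(1-c_0L^{-4}e^{-L^2/2}\big)^N+Ne^{-L^4/2}=o(1).$$

Suppose the first hit is at level $j$, with center $c$. The posterior is the prior reweighted by $W(\theta)=\exp(-\tau|\bar X_\tau-\theta|^2/2)$. By (12),
$$W=(1+o(1))\,e^{-L^2/2}\quad\text{throughout the cell of }c. \tag{14}$$

**Part (b).** Cells of level $j$ have equal prior mass. Each lies within $2L/\sqrt\tau$ of its center, and distinct centers are at least $LM/\sqrt\tau$ apart. So the posterior mass of all other cells, relative to that of the cell of $c$, is at most
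$$(2+o(1))\,e^{L^2/2}\sum_{l\ge1}e^{-(lLM-3L)^2/2}=o(1).$$
By (14), each of the two subcells $U_j=\pm1$ therefore has posterior mass $1/2+o(1)$. By (12), they are at least $(2L-1)/\sqrt\tau$ apart, so any shorter interval misses one of them entirely. Averaging over the prior,
$$\alpha\ge\big(\tfrac12-o(1)\big)\,\mathbb P\big(\text{hit},\ |D|<(2L-1)/\sqrt\tau\big).$$
Together with (13), this proves the claim on average over the prior, and hence for some $\theta$.

**Part (c).** The first coordinate $\theta^{(1)}$ is uniform on $[-1,1]$. The base-$M$ digits of $(\theta^{(1)}+1)/2$ determine the $U_i$ almost surely. Up to a null set, the cell of $c$ is $\{|\theta^{(1)}-c^{(1)}|\le L/\sqrt\tau\}$.

Outside this cell, $\sqrt\tau\,|\bar X_\tau-\theta|\ge L-L^{-2}$. So $W\le(1+o(1))e^{-L^2/2}$ almost everywhere. By (14), $W$ attains this value up to a factor $1+o(1)$ as $\theta^{(1)}$ ranges over an interval of length $2L/\sqrt\tau$. The posterior density of $\theta^{(1)}$ is therefore at most $(1+o(1))\sqrt\tau/(2L)$. By (13),
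$$1-\alpha\le\mathbb P(\text{no hit})+(1+o(1))\,\mathbb E\min\{1,|D|/\lambda_\tau\}.$$
Again the claim holds on average over the prior, and hence for some $\theta$. ∎

### Proof of Theorem 2

**Coverage.** Fix $\theta\notin\mathcal N$. The function $\pi_j(\theta,\cdot)$ is the distribution function of $h_{j+1}(X)$ under the restriction of $Q_\theta$ to $\{\theta\in S_j(X)\}$. Any finite measure with distribution function $G$ gives mass at most $a$ to $\{h:G(h)\le a\}$. Hence
$$Q_\theta\big(\theta\in S_j(X),\ \pi_j(\theta,h_{j+1}(X))\le\alpha_j\big)\le\alpha_j .$$
Outside a $Q_\theta$-null set, $\theta$ lies in $I_1(X)$ or in some shell. Summing over $j$ proves coverage.

**Size.** We claim that, for every interval $I$ and every $h$,
$$\int_I\pi_j(\theta,h)\,\Pi(d\theta)\le\frac{\delta_j}{1-\delta_j}\,\{\Pi(I)+2h\}. \tag{15}$$

Let $I^*$ be the union of $I$ and all intervals of prior mass at most $h$ that meet $I$. The part of $I^*$ to the right of $I$ is an increasing union of intervals of mass at most $h$. The same holds on the left. So $\Pi(I^*)\le\Pi(I)+2h$.

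Let
$$\Omega'=\{x':h_{j+1}(x')\le h,\ \Pi(I\cap S_j(x')\mid x')>0\}.$$
Each shell $S_j$ has posterior mass at most $\delta_j$. By (2), the left side of (15) is therefore at most $\delta_j\,\nu(\Omega')$.

For $x'\in\Omega'$, the interval $I_{j+1}(x')$ meets $I$ and has mass at most $h$, so it lies in $I^*$. Hence $\Pi(I^*\mid x')\ge1-\delta_j$. Using (2) again,
$$(1-\delta_j)\,\nu(\Omega')\le\int\Pi(I^*\mid x')\,\nu(dx')=\int_{I^*}Q_\theta(\Omega)\,\Pi(d\theta)\le\Pi(I^*).$$
This proves (15).

Now fix $x$, and take $I=I_{j+1}(x)$ and $h=h_{j+1}(x)$. Markov's inequality gives
$$\Pi\big(D(x)\cap S_j(x)\big)\le\frac{3\delta_j\,h_{j+1}(x)}{\alpha_j(1-\delta_j)}.$$
Summing over $j$ gives (4). ∎

### Proof of Corollary 1

Let $\delta=\alpha\varepsilon/16$, and let $a$ be the posterior median. Let $I_j$ be the dilation of $I$ by the factor $j$ about $a$, intersected with $\Theta$. Then $h_j\le j|I|$.

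The tails of a log-concave density are log-concave [17]. So $g(y)=\log\{2\Pi(\theta>a+y\mid x)\}$ is concave with $g(0)=0$, and $g(jy)\le jg(y)$ for $y\ge0$. The lower tail behaves in the same way. We may therefore take $\delta_j=\delta^j$.

Choose $\alpha_j=\alpha2^{-j}$. For $0\le v\le1/8$, we have $\sum_{j\ge1}(j+1)v^j\le2.5v$. Since $\delta\le1/16$, the bound (4) gives
$$|D\setminus I|\le\frac{3.2}\alpha\sum_{j\ge1}(j+1)(2\delta)^j\,|I|\le\frac{16\delta}\alpha\,|I|=\varepsilon|I|.\qquad∎$$

### Proof of Proposition 3

Fix $\theta$ and $j$. Give a dataset the score $h_{j+1}$ if $\theta$ lies in its $j$th shell. Otherwise give it a score above all of $[0,\infty]$.

Rejection in shell $j$ requires the observed score to be strictly the smallest of $B_j+1$ scores, which are i.i.d. under $Q_\theta$. As in any Monte Carlo test [2], this has probability at most $1/(B_j+1)\le\alpha_j$. Summing over $j$ gives coverage.

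Given $x$, a value $\theta\in S_j(x)\setminus\mathcal N$ is kept with probability at most $B_j\,\pi_j(\theta,h_{j+1}(x))$. Since $B_j\le1/\alpha_j$, integrating with (15) gives the size bound. ∎

### Proof of Theorem 3

Fix $j$ and write $H=I_{j+1}$. Starting from $\Omega_0=\Omega$, define for $n\ge1$
$$E_n=\{\theta:Q_\theta(\theta\in S_j(X),\ X\in\Omega_{n-1})>\alpha_j\},$$
$$\Omega_n=\{x:\Pi(H(x)\cap E_n)>\varepsilon_j\Pi(H(x))\}.$$
By induction, both sequences are decreasing.

All the sets $H(x)$ with $x\in\Omega_n$ lie in one set of prior mass at most $\psi(\varepsilon_j)\Pi(E_n)$. For such $x$, that set has posterior mass at least $1-\delta_j$. So (2) gives
$$(1-\delta_j)\,\nu(\Omega_n)\le\psi(\varepsilon_j)\,\Pi(E_n).$$
Markov's inequality and (2) also give $\alpha_j\Pi(E_{n+1})\le\delta_j\,\nu(\Omega_n)$. Together,
$$\Pi(E_{n+1})\le\frac{\delta_j\psi(\varepsilon_j)}{\alpha_j(1-\delta_j)}\,\Pi(E_n).$$
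The ratio is below one and $\Pi$ is finite, so $\Pi(E_n)\to0$.

It follows that every $x$ has a least index $n(x)$ with $x\notin\Omega_{n(x)}$. (If $\Pi(H(x))=0$, then $n(x)=1$.) Put $G_j(x)=H(x)\cap E_{n(x)}$. By definition, $\Pi(G_j(x))\le\varepsilon_jh_{j+1}(x)$.

Now fix $\theta$. If $\theta$ lies in every $E_n$, then it never lies in $S_j(X)\setminus G_j(X)$. Otherwise, let $l$ be the least index with $\theta\notin E_l$. On the event $\theta\in S_j(X)\setminus G_j(X)$ we have $\theta\notin E_{n(X)}$. Hence $n(X)\ge l$, that is, $X\in\Omega_{l-1}$. Because $\theta\notin E_l$,
$$Q_\theta\big(\theta\in S_j(X)\setminus G_j(X)\big)\le Q_\theta\big(\theta\in S_j(X),\ X\in\Omega_{l-1}\big)\le\alpha_j .$$
The set $D=\mathcal N\cup I_1\cup\bigcup_jG_j$ has both required properties. ∎

### Proof of Corollary 2

Let $v=\alpha\varepsilon/\log^{k-1}(e/\varepsilon)\le1$ and $\delta=c_kv$. Let $I_j$ be the dilation of $I$ by $j$ about the vector of marginal medians, intersected with $\Theta$. Marginals of log-concave densities are log-concave [17]. So, as in Corollary 1, we may take $\delta_j=k\delta^j\le kc_k^jv$, and we have $h_j\le j^k|I|$.

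Choose $\alpha_j=\alpha2^{-j}$ and $\varepsilon_j=\varepsilon2^{-j}(j+1)^{-k}$. By (6), $\psi(\varepsilon_j)\le C^j\alpha/v$ for some $C$ depending only on $k$. Hence $\delta_j\psi(\varepsilon_j)\le k(Cc_k)^j\alpha$. For $c_k$ small enough, the condition of Theorem 3 holds for all $j$. Finally, $\sum_j\varepsilon_jh_{j+1}\le\varepsilon|I|$. ∎

### Proof of Theorem 4

Condition on $V$, and put $s=s(T)\ge T$. Given $X_1,\dots,X_{s-1}$, on the event $\{\tau\ge s\}$, the remaining data have law $Q_{\theta_1}$. Hence
$$\mathbb P(s\le\tau<\infty,\ \theta_1\notin D_s)\le\alpha\,\mathbb P(\tau\ge s)\le\alpha\,\mathbb P(\tau\ge T).$$
If $\theta_1\notin\mathcal D$, then either this event occurs or $(T,\theta_1)\notin\mathcal J$. This proves coverage.

The function $s(\cdot)$ is constant on $[T-w,T+w]$ unless one of the $2w$ integers $T-w,\dots,T+w-1$ is congruent to $V$ modulo $b$. That has probability at most $2w/b$. ∎

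### Proof of Theorem 5

**Coverage.** The event $\{\tau\ge T\}$ is independent of the post-change data. In (8), there are $n$ windows with $a'-T+1=n$. So (8) fails at $(T,\theta_1)$ with $\mathbb P^*$-probability at most $\sum_nn\beta/(4n^3)\le\beta/2$.

Condition (9) fails at $T$ with unconditional probability at most $\sum_n\beta r_T/(4n^3)\le\beta p_T/2$. Its $\mathbb P^*$-probability of failure is therefore at most $\beta/2$. Thus $\mathbb P^*((T,\theta_1)\in\mathcal J)\ge1-\beta$, and Theorem 4 applies.

**Size.** Suppose $(T,\theta_1)\in\mathcal J$ and $\tau<\infty$. Take any $(t,\theta)\in\mathcal J$ with $n=|t-T|\ge1$. Put
$$q=\min(n,d),\qquad\ell=u(2n,r_\tau)=2\log\frac{32n^3}{\beta r_\tau}.$$
Every value of $u$ used below is at most $\ell$.

If $t>T$, consider the window $[T,t-1]$. Apply (8) for $(T,\theta_1)$ and (9) for $t$. This gives $|\theta_1|\le2\sqrt{\ell/n}$.

If $t<T$, consider the window $[t,T-1]$. Apply (8) for $(t,\theta)$ and (9) for $T$. This gives
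$$|\theta|\le2\sqrt{\ell/n}. \tag{16}$$
Applying (8) for both pairs on the window $[T,T+q-1]$ also gives $|\theta-\theta_1|\le2\sqrt{\ell/q}$.

In both cases,
$$\theta_1^2\,q\le16\ell. \tag{17}$$

*Case $n\le d$.* Here (17) reads $\theta_1^2n\le32\log\{32/(\beta r_\tau)\}+96\log n$. Using $\log n\le\theta_1^2n/192+\log(192/\theta_1^2)$, we obtain $n\le w$.

*Case $n>d$.* Here $t<T$, and (17) gives $\ell\ge\theta_1^2d/16$. By the definition of $\ell$, we have $1/n=\{32/(\beta r_\tau)\}^{1/3}e^{-\ell/6}$. Also $\ell e^{-\ell/12}\le12/e$. So (16) yields
$$\theta^2\le4\ell/n\le64(\beta r_\tau)^{-1/3}e^{-\ell/12}\le\rho^2.$$

Thus every $(t,\theta)\in\mathcal J$ has $|t-T|\le w$ or $|\theta|\le\rho$. As in Theorem 4, with probability at least $1-2w/b$, every $t$ with $|t-T|\le w$ has $s(t)=s(T)$. This proves the inclusion. The size bound follows from (5), since $\tau-s(T)+1\ge d-b+1$. ∎

### Proof of Theorem 6

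The second set in the definition of $D_s^{\rm cal}$ inverts a valid p-value for the continuation experiment. So $D_s^{\rm cal}$ has error probability at most $\alpha+\gamma$. The proofs of Theorems 4 and 5 then give the first assertions, together with the inclusion $\mathcal D^{\rm cal}\subseteq D^{\rm cal}_{s(T)}\cup[-\rho,\rho]$.

It remains to bound $|D_s^{\rm cal}|$ for $s=s(T)$. Let $n=\tau-s+1$. By (10), $m\to\infty$ and $n/m\to1$ in probability. Choose $\eta_m\to0$ with $\mathbb P^*(|n/m-1|>\eta_m)\to0$.

Let $G$ be the event that the length $n'\le\infty$ of a continuation satisfies $|n'/m-1|>\eta_m$. Here we regard $Q_\theta$ as a probability law that includes never stopping. Since $Q_{\theta_1}$ is the conditional law of the actual continuation, Markov's inequality gives $Q_{\theta_1}(G)=o_P(1)$.

For large $m$, the event $G$ depends only on the first $\lceil2m\rceil$ observations of the continuation. Fix $R$. For $|\theta-\theta_1|\le R/\sqrt m$, the likelihood ratio of $\theta$ to $\theta_1$ on these observations has second moment at most $e^{3R^2}$. By Cauchy–Schwarz,
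$$\sup_{|\theta-\theta_1|\le R/\sqrt m}Q_\theta(G)\le e^{3R^2/2}\,Q_{\theta_1}(G)^{1/2}=o_P(1).$$

Outside $G$, we have $|Z'(\theta)|\le\max_{|i/m-1|\le\eta_m}|W_i|/\sqrt i$, where $W$ is a standard Gaussian random walk under $Q_\theta$. The law of this maximum depends on neither $\theta$ nor the past. By Kolmogorov's inequality it converges to the law of $|N(0,1)|$, as in Anscombe's theorem [1]. Hence, for any $a>z_{\alpha/2}$,
$$\sup_{|\theta-\theta_1|\le R/\sqrt m}Q_\theta\big(|Z'(\theta)|\ge a\big)\le2\Phi(-a)+o_P(1),\qquad\text{with }2\Phi(-a)<\alpha. \tag{18}$$
The same argument at $\theta=\theta_1$ shows that $Z(\theta_1)=O_P(1)$.

Fix $j_0$. The credible interval $I_{j_0}$ is centered at the sample mean and has length $O(n^{-1/2})$. So it lies within $R/\sqrt m$ of $\theta_1$ with probability arbitrarily close to one, once $R$ is large. By (18), with probability tending to one,
$$D_s^{\rm cal}\cap I_{j_0}\subseteq\{\theta:|Z(\theta)|<a\}.$$
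The set on the right has measure $2a/\sqrt n$.

Finally, by Theorem 2, $\sqrt n\,|D_s\setminus I_{j_0}|$ is at most the tail from $j_0$ of a fixed convergent series. Letting $j_0\to\infty$ and $a\downarrow z_{\alpha/2}$ completes the proof. ∎
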